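\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\rms}[1]{[\![#1]\!]}
\allowdisplaybreaks

\begin{document}
\title{How Many Actuators Does Sparse Feedback Need?\\ A Data-Rate Theorem for Sparse Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A noisy linear dynamical system with $n$ states has $m$ actuators, of which only $s$ can be used at each time step. We ask how large $m$ must be for the steady-state mean squared error (MSE) to be at most $J$, when both the actuator directions and the controller are chosen optimally. First, we show that a weighted matching pursuit controller with Gaussian actuator directions inherits the cost bound of a linear-quadratic regulator. Next, we prove a converse for every input matrix and every causal controller. Together, these results give $m\approx n\exp(R(J)/s)$, up to factors polynomial in $n/s$ and a normalized MSE, where $R$ is the rate--cost function of information-constrained control. Finally, for symmetric networks with white noise, including consensus on any graph, we determine the optimal MSE within a factor $1+o(1)$ as $m/n\to\infty$, uniformly in $n$, $s$, and the network. For $n$ integrators with unit noise it is $n/(1-(n/m)^{2s/n})$, and orthogonal matching pursuit attains it. When $s\log(m/n)\ll n$, this beats the best actuator schedule fixed in advance by a factor asymptotic to $\log(m/n)$.
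\end{abstract}

\section{Introduction}
A controller that reaches its actuators over a shared link may be able to address only a few of them in each sampling period. Its inputs are then \emph{$s$-sparse}: at most $s$ of their $m$ entries are nonzero~\cite{survey}. The link fixes $s$, but the designer can still install more actuators and let the controller choose among them. In this paper, we determine what these additional actuators are worth in a noisy linear dynamical system (LDS).

Conditions for controllability and stabilizability with sparse inputs were derived in~\cite{joseph,sriram}. Actuator schedules, that is, sequences of supports fixed in advance, were designed in~\cite{siami} under an average sparsity constraint and in~\cite{ballotta,source} under a per-step constraint. The benefit of state-dependent actuation times for a scalar plant was quantified in~\cite{astrom}. Orthogonal matching pursuit (OMP) was used to compute stabilizing sparse control packets in~\cite{nagahara}.

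The closest work is that of Kondapi, Sriram, Joseph, and Murthy~\cite{source}, who select the support online by applying OMP to a Kalman estimate. Their MSE bound~\cite[Theorem 3]{source} requires $2\|A\|^2\xi(B)^s<1$, where $A$ and $B$ are the transfer and input matrices and $\xi(B)$ is the worst-case decay factor of one pursuit step. Their lower bound is the MSE under full actuation, which depends on neither $s$ nor $m$. Their simulations show that the MSE falls as $m$ grows with $s$ fixed. This observation suggests our question: \emph{what is the best possible trade-off between installed actuators, active actuators, and MSE?} We have not found this question in the literature.

Our answer connects two other lines of work. In rate-limited control, the data rate needed for stability~\cite{nair} or for a given quadratic cost~\cite{tatikonda,tanaka,kostina} is well studied; see~\cite{atay} for nonlinear plants. In particular, the authors of~\cite{tanaka} express the least directed information rate as a semidefinite program. These results do not apply directly to sparse inputs. A sparse input contains real numbers, so its data rate is infinite. Also, the receiver cannot run a filter, since it only multiplies the input by $B$.

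In sparse approximation, lower bounds on the error achievable with a dictionary of a given size appear in~\cite{fletcher,akcakaya,jeong}. The dictionary size needed to approximate every vector to a given relative Euclidean accuracy was found, up to polynomial factors, in~\cite{mulayoff}. Stagewise encoding with Gaussian dictionaries attains the rate--distortion function of an i.i.d.\ Gaussian source~\cite{sparc,reeves}. We borrow from these works the ideas of counting supports and of spending equal rates in successive stages. Their guarantees are static and isotropic. In a feedback loop, the dynamics amplify different directions by different amounts, one dictionary must serve at all times, and the controller may plan over many steps.

Our contributions are the following.
\begin{itemize}
\item We give a memoryless sparse controller whose MSE is bounded by the cost of a linear-quadratic regulator (LQR). The number of actuators it needs is set by a determinant formed from the Riccati solution. (See Section~\ref{sec:alg}.)
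\item For every $A$, we bound the least number of actuators from both sides by $n\exp(R(J)/s)$ times explicit polynomial factors. (See Section~\ref{sec:general}.)
\item For symmetric $A$ with spectrum in $[0,1]$ and white noise, we find the optimal MSE with its leading constant as $m/n\to\infty$, for all $1\le s\le n$. We deduce that the controller of~\cite{source} is asymptotically optimal when $A$ is near the identity, and we compute its gain over fixed schedules. (See Section~\ref{sec:sym}.)
\end{itemize}

\textbf{Notation:} The $j$th column of $B$ is $B_j$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|z\|_H^2=z^\T Hz$, and $[a]_+=\max\{a,0\}$. Logarithms are natural, and $C_0,C_1,\ldots\geq1$ are absolute constants. Mutual information and differential entropy are denoted by $\mathsf I$ and $h$. For a random sequence $z$ and an infinite set $\calK$ of horizons, we use the seminorm given by
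\[
\rms{z}^2=\limsup_{K\in\calK,\,K\to\infty}\frac1K\sum_{k=0}^{K-1}\E\|z(k)\|^2 .
\]
Unless stated otherwise, $\calK$ contains all positive integers.

\section{Actuator Provisioning Problem}
We consider the LDS
\begin{equation}\label{eq:lds}
x(k+1)=Ax(k)+Bu(k)+v(k),
\end{equation}
where $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $\E\|x(0)\|^2<\infty$, and $v(k)\sim\calN(0,\Sigma)$ with $\Sigma\succ0$. Let $1\le s\le n$. An \emph{$s$-sparse controller} is any causal rule, possibly nonlinear or randomized, for which $u(k)$ has at most $s$ nonzero entries. Formally, $x$ and $u$ are adapted to a filtration $(\calF_k)$, and $v(k)$ is independent of $\calF_k$.

The MSE of a controller is $\rms{x}^2$. Since this is at most $\limsup_k\E\|x(k)\|^2$, our lower bounds apply to that quantity too. We define $J^*(m,s)$ as the infimum of the MSE over all $B\in\R^{n\times m}$ and all $s$-sparse controllers. Similarly, $m^*(J,s)$ is the least $m\ge s$ for which some $B$ and some $s$-sparse controller have MSE at most $J$.

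For $Y\succ0$, put $X=AYA^\T+\Sigma$ and
\begin{align}
\varphi(Y)&=\tfrac12\log\det X-\tfrac12\log\det Y\notag\\
&=\tfrac12\log\det\Sigma+\tfrac12\log\det(Y^{-1}+A^\T\Sigma^{-1}A).\label{eq:phi}
\end{align}
The map $Y\mapsto(Y^{-1}+A^\T\Sigma^{-1}A)^{-1}$ is matrix concave, so $\varphi$ is convex. The \emph{rate--cost function} is
\begin{equation}\label{eq:R}
R(J)=\inf\{\varphi(Y):\ 0\prec Y\preceq X,\ \Tr X\le J\}.
\end{equation}
It is finite for $J>\Tr\Sigma$. This is the program of~\cite{tanaka} with full actuation and no input penalty. We write $R_{A,\Sigma}$ when the system needs to be specified.

\emph{Remark:} The model covers the noisy measurements of~\cite{source} when the target $x_f$ is an equilibrium, so that we may take $x_f=0$. Suppose the Kalman filter is in steady state with error covariance $P_{\rm f}$, and the process noise has covariance $\Sigma_v\succ0$. Under any causal output feedback, the estimate obeys~\eqref{eq:lds} with $\Sigma=AP_{\rm f}A^\T+\Sigma_v-P_{\rm f}$. The MSE of the state exceeds that of the estimate by $\Tr P_{\rm f}$. Here $\Sigma\succ0$ if the measurement matrix has rank $n$, and $\Sigma=\Sigma_v$ if $A=I$.

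\section{Weighted Matching Pursuit Controller}\label{sec:alg}
The analysis in~\cite{source} rests on the decay factor
\[
\xi(B)=\max_{\|z\|=1}\ \min_{j,\,a\in\R}\|z+aB_j\|^2 ,
\]
which certifies the same contraction in all directions. We instead contract different directions by different amounts. The next lemma shows that the number of columns sufficient for this is governed by the total loss of volume.

\begin{lemma}\label{lem:step}
Let $H\succ0$ and $t>0$, and let $\Gamma\succeq0$ have rank $d\ge1$. Put $H'=(H^{-1}+t\Gamma)^{-1}$ and $r=\frac12\log\det(I+t\Gamma H)$. Suppose that the columns of $B$ are i.i.d.\ $\calN(0,\Gamma)$, that $0<\delta<1$, and that
\[
m\ge C_0\sqrt{1+r}\;e^r\big(d(1+r)+\log(1/\delta)\big).
\]
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:step}
\min_{j,\,a\in\R}\|z+aB_j\|_H\le\|z\|_{H'}\quad\text{for all }z\in\R^n.
\end{equation}
\end{lemma}
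\begin{proof}See Appendix~\ref{app:step}.\end{proof}

For $H=I$, the lemma places a polytope between an arbitrary ellipsoid and the unit ball. The case of two balls is classical; see~\cite{gluskin}. Our proof uses the $\eps$-net theorem, which was applied to polytope approximation in~\cite{naszodi}.

We now chain $s$ such steps. Suppose that $P\succ0$ and $0\ne\Gamma\succeq0$ satisfy the Riccati inequality
\begin{equation}\label{eq:ric}
P\succeq I+A^\T(P^{-1}+\Gamma)^{-1}A,
\end{equation}
and define the rate per active actuator as
\begin{equation}\label{eq:r}
r=\frac1{2s}\log\det(I+\Gamma P).
\end{equation}
Choose $0=t_0<t_1<\dots<t_s=1$ with $\frac12\log\det(I+t_\ell\Gamma P)=\ell r$, and put $H_\ell=(P^{-1}+t_\ell\Gamma)^{-1}$. Algorithm~\ref{alg} is matching pursuit~\cite{mallat} in these changing norms. With the column norms precomputed, it takes $O(sn(m+n))$ operations per time step.

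\begin{algorithm}[t]
\caption{Weighted matching pursuit input at time $k$}\label{alg}
\begin{algorithmic}[1]
\Require Matrices $A,B$; weights $H_0,\ldots,H_{s-1}$; state $x(k)$
\State $z\gets Ax(k)$, \ $u\gets0$
\For{$\ell=s-1,s-2,\ldots,0$}
\State $j\gets\arg\max_i|B_i^\T H_\ell z|/\|B_i\|_{H_\ell}$
\State $a\gets-B_j^\T H_\ell z/\|B_j\|_{H_\ell}^2$
\State $z\gets z+aB_j$, \ $u_j\gets u_j+a$
\EndFor
\Ensure The $s$-sparse input $u(k)=u$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lqr}
Let $P,\Gamma,r$ satisfy~\eqref{eq:ric} and~\eqref{eq:r}, and let $d$ be the rank of $\Gamma$. Draw the columns of $B$ i.i.d.\ from $\calN(0,\Gamma)$, with
\begin{equation}\label{eq:m}
m\ge2C_0(d+s)(1+r)^{3/2}e^r .
\end{equation}
With probability at least $1-e^{-d-s}$ over $B$, the MSE of Algorithm~\ref{alg} is at most $\Tr(P\Sigma)$.
\end{theorem}
\begin{proof}
For each $0\le\ell<s$, apply Lemma~\ref{lem:step} with $H=H_\ell$, $t=t_{\ell+1}-t_\ell$, and $\delta=e^{-d-s}/s$. Then $H'=H_{\ell+1}$, and the rate in the lemma is $\frac12\log\det(H_{\ell+1}^{-1}H_\ell)=r$. Fix a $B$ for which all $s$ conclusions hold. Each iteration attains the minimum in~\eqref{eq:step}. So, for every state $x$,
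\[
\|Ax+Bu\|_P^2\le\|Ax\|_{H_s}^2\le\|x\|_P^2-\|x\|^2 .
\]
Hence $\E\|x(k+1)\|_P^2\le\E\|x(k)\|_P^2-\E\|x(k)\|^2+\Tr(P\Sigma)$. Summing over $k$ completes the proof.
\end{proof}

If $\Gamma=GG^\T$, then~\eqref{eq:ric} with equality is the Riccati equation of the LQR with input matrix $G$ and unit weights, whose optimal cost is $\Tr(P\Sigma)$. Thus, sparse use of random combinations of the columns of $G$ gives an MSE no larger than that cost. The matrix $B$ is drawn only once, and the proof uses only the mean and covariance of the noise.

It remains to choose $\Gamma$. The following result shows that a suitable choice reaches the rate--cost function.

\begin{prop}\label{prop:dual}
Let $A\ne0$, $J>\Tr\Sigma$, and $\bar R>R(J)$. There exist $P\succ0$ and $0\neq\Gamma\succeq0$ that satisfy~\eqref{eq:ric} with equality, such that $\frac12\log\det(I+\Gamma P)=\bar R$ and $\Tr(P\Sigma)\le J$.
\end{prop}
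\begin{proof}See Appendix~\ref{app:dual}, which obtains $P$ and $\Gamma$ from the primal and dual solutions of a convex program.\end{proof}

\section{Number of Actuators for General Dynamics}\label{sec:general}
A converse must account for the real amplitudes of a sparse input. We do so by treating a small fraction of the process noise as channel noise added to the input. The amplitudes then carry a finite amount of information. We state the resulting bound in a form that also applies to a subsampled system.

\begin{lemma}\label{lem:info}
Let $y(j+1)=Fy(j)+c(j)+w(j)$. Assume that $y$ and $c$ are adapted to a filtration, and that $w(j)\sim\calN(0,W)$, $W\succ0$, is independent of its $j$th member. Let $\calU(j)$ be an adapted random subspace, taken from a fixed list of $N$ subspaces of dimension at most $q$. Suppose that, for some $c'(j)\in\calU(j)$ and a common set $\calK$ of horizons,
\[
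\rms{y}^2\le J,\quad \rms{W^{-1/2}c}^2\le\alpha,\quad\rms{W^{-1/2}(c-c')}^2\le\beta .
\]
Then, for every $0<\eps<1$,
\begin{equation}\label{eq:info}
R_{F,W}\Big(\frac J{1-\eps}\Big)\le\log N+\frac q2\log\Big(1+\frac\alpha{\eps q}\Big)+\frac\beta{2\eps}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:info}.\end{proof}

For $J>\Tr\Sigma$, we define the margin $\eta$ and the normalized MSE $\kappa\ge1$ by
\[
\eta=1-\frac{\Tr\Sigma}J,\qquad\kappa=\frac{(1+\|A\|)^2J}{\eta\,n\,\lambda_{\min}(\Sigma)} .
\]

\begin{theorem}\label{thm:general}
For every $A$, $\Sigma\succ0$, $J>\Tr\Sigma$, and $1\le s\le n$, with $r=R(J)/s$,
\begin{equation}\label{eq:general}
\frac1{8\sqrt\kappa}\Big(\frac sn\Big)^2\le\frac{m^*(J,s)}{n\,e^r}\le C_1(1+r)^{3/2}.
\end{equation}
Consequently,
\begin{equation}\label{eq:loggeneral}
\Big|\log\frac{m^*(J,s)}n-\frac{R(J)}s\Big|\le2\log\frac ns+\frac12\log\kappa+C_2 .
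\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

Consider large systems with $\kappa$ bounded and $R(J)$ proportional to $n$. Then $R(J)/s$ is of order $n/s$, while the error in~\eqref{eq:loggeneral} is of order $\log(n/s)$. As $s/n\to0$, we obtain
\[
s\log(m^*/n)=(1+o(1))\,R(J).
\]
In this regime, each active actuator is worth $\log(m/n)$ nats per time step. Halving $s$ at a fixed MSE therefore requires roughly squaring the redundancy $m/n$.

When $s$ is very small and $m$ is polynomial in $n$, the error in~\eqref{eq:loggeneral} is as large as the main term. We next remove this limitation for symmetric networks.

\section{Optimal MSE of Symmetric Networks}\label{sec:sym}
In this section, $\Sigma=I$ and $A\ne0$ is symmetric with eigenvalues $\lambda_i\in[0,1]$. The open-loop variance of mode $i$ is $\omega_i=1/(1-\lambda_i^2)\in[1,\infty]$. For a level $\tau>1$, define
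\begin{gather*}
\rho_i(\tau)=\Big[\frac12\log\frac{\lambda_i^2\tau}{\tau-1}\Big]_+,\\
J_\tau=\sum_{i=1}^n\min\{\tau,\omega_i\},\qquad R_\tau=\sum_{i=1}^n\rho_i(\tau),
\end{gather*}
with $\rho_i\equiv0$ if $\lambda_i=0$. This is reverse water-filling: the modes with $\omega_i>\tau$ are held at variance $\tau$, and the other modes have $\rho_i(\tau)=0$.

We choose the level by solving
\begin{equation}\label{eq:level}
R_\tau=s\log\frac m{s\tau},\qquad1<\tau<1+\frac ns .
\end{equation}
A solution exists if $m\ge4n$. Indeed, $R_\tau\to\infty$ as $\tau\to1$, while at $\tau=1+n/s$ we have $R_\tau\le n/(2(\tau-1))=s/2$ and $m/(s\tau)\ge2$.

\begin{theorem}\label{thm:sym}
Let $m\ge C_3n$ and $\mu=\log(m/n)$, and let $\tau$ be any solution of~\eqref{eq:level}. Then
\[
\Big|\frac{J^*(m,s)}{J_\tau}-1\Big|\le C_4\frac{\log\mu}\mu .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:sym}.\end{proof}

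The error does not depend on $n$, $s$, or the spectrum of $A$. Equation~\eqref{eq:level} values each active actuator at $\log(m/(s\tau))$ nats, whereas counting supports suggests $\log(m/s)$. The difference arises because the controlled modes change little over periods much shorter than $\tau$. Within such a period, the set of actuators used matters, but their order does not.

The formula is explicit when $A$ is near the identity.

\begin{cor}\label{cor:omp}
Consider a sequence of such systems with $\mu\to\infty$ and $\|I-A\|=o(\min\{1,s\mu/n\})$. Then
\begin{equation}\label{eq:omp}
J^*(m,s)=(1+o(1))\,\frac n{1-(n/m)^{2s/n}} .
\end{equation}
If $B$ has i.i.d.\ $\calN(0,1)$ entries, then, with probability at least $1-e^{-n}$, this value is attained by applying $s$ iterations of unweighted OMP to $-Ax(k)$ at each time step.
\end{cor}
\begin{proof}See Appendix~\ref{app:omp}.\end{proof}

In this regime, neither planning ahead nor optimizing $B$ improves on the controller of~\cite{source} to leading order. The corollary also covers sparsity levels that~\cite[Theorem 3]{source} cannot reach. For $A=I$, the hypothesis $\xi(B)^s<1/2$ of that theorem gives an MSE of at most $2n$. By~\eqref{eq:omp}, it can therefore hold only if $s=\Omega(n/\mu)$.

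Finally, we compare online selection of the support with scheduling.

\begin{prop}\label{prop:sched}
Let $A=\Sigma=I$ and $m\ge n$. If the supports are fixed in advance, the least MSE over all $B$, schedules, and causal amplitudes is $\sum_{j\ge0}[n-js]_+$.
\end{prop}
\begin{proof}
Fix $k\ge n$ and $0\le j<k$. Let $\Pi_j$ project onto the orthogonal complement of the columns scheduled at times $k-j,\ldots,k-1$. Its rank is at least $[n-js]_+$. Only the inputs at these times can depend on $v(k-1-j)$, so $\Pi_j\E[x(k)v(k-1-j)^\T]=\Pi_j$. Bessel's inequality for the orthonormal noise entries gives $\E\|x(k)\|^2\ge\sum_j[n-js]_+$. Equality is attained by resetting the coordinates to zero in cyclic order, $s$ at a time.
\end{proof}

Thus, installing more than $n$ actuators does not help a schedule for this system. When $\mu\to\infty$ and $s\mu=o(n)$, the best schedule has MSE $(1+o(1))n^2/(2s)$, while the best feedback rule has MSE $(1+o(1))n^2/(2s\mu)$.

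\section{Illustrative Examples}\label{sec:ex}
The following examples are analytical, and all have $\Sigma=I$.

\subsection{Consensus Networks}
Let $A=I-\mathcal L/n$, where $\mathcal L$ is the Laplacian of a simple graph. The eigenvalues of $\mathcal L$ lie in $[0,n]$, so Theorem~\ref{thm:sym} applies to every graph. The experiments in~\cite{source} use Erd\H{o}s--R\'enyi graphs with edge probability $2\log n/n$. Their maximum degree is $O(\log n)$ with high probability, and hence $\|I-A\|=O(\log n/n)$. So Corollary~\ref{cor:omp} applies whenever $\mu\to\infty$ and $s\mu/\log n\to\infty$.

\subsection{Unstable Systems}
Let $A=2I$. Since $\varphi(Y)\ge\log|\det A|$, we have $R(J)\ge n\log2$. By Theorem~\ref{thm:general}, an MSE polynomial in $n$ requires $m\ge2^{n/s}/n^{O(1)}$. Yet $s=1$ and $m=n$ suffice for stability, since resetting the coordinates cyclically gives an MSE of $\sum_{j=1}^n(4^j-1)/3\le4^n$. For $s=1$ and $J=4^n$, the ratio in~\eqref{eq:general} is thus at most $2^{-n}=O(\kappa^{-1/2})$. The power of $\kappa$ in~\eqref{eq:general} cannot be improved.

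\subsection{Cyclic Shift}
Let $s=1$, let $n$ be a power of two, and let $A$ shift the coordinates cyclically. Choose a power of two $d$ of order $\log^2n$, and put $r=\log n-4\log\log n$. Set $\rho_i=r/d$ at $d$ equally spaced coordinates and $\rho_i=0$ elsewhere. Take diagonal $P$ and $\Gamma$ with
\[
P_{ii}=1+e^{-2\rho_{i+1}}P_{i+1,i+1},\qquad\Gamma_{ii}=(e^{2\rho_i}-1)/P_{ii},
\]
where indices are taken modulo $n$. They satisfy~\eqref{eq:ric} and~\eqref{eq:r}, and $\max_iP_{ii}=(n/d)/(1-e^{-2r/d})$. For large $n$, condition~\eqref{eq:m} holds with $m=n$. So $n$ actuators achieve an MSE of at most $(1+o(1))n^2/(2\log n)$.

By Corollary~\ref{cor:omp}, the system $A=I$ needs $n^{2-o(1)}$ actuators for this MSE. However, all orthogonal matrices have the same $\kappa$ and the same function $R(J)=\frac n2\log\frac J{J-n}$, with scalar $Y$ optimal in~\eqref{eq:R}. Hence a polynomial gap in~\eqref{eq:general} is unavoidable, and Theorem~\ref{thm:sym} does not extend to all normal contractions.

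\section{Conclusion}
We related the number of actuators needed for sparse feedback to the rate--cost function of the plant. A weighted matching pursuit controller with Gaussian actuator directions meets the resulting limit up to polynomial factors for all dynamics. For symmetric networks, we obtained the optimal MSE with its leading constant. Our bounds optimize over the input matrix and assume an equilibrium target. Finding the optimum for an arbitrary prescribed $B$, or for a target that is not an equilibrium, remains open.

\appendices
\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
Replacing $z$, $B$, and $\Gamma$ by $H^{1/2}z$, $\sqrt tH^{1/2}B$, and $tH^{1/2}\Gamma H^{1/2}$, we may assume $H=I$ and $t=1$. Then~\eqref{eq:step} reads
\[
\max_j\frac{(B_j^\T z)^2}{\|B_j\|^2}\ge z^\T\Gamma(I+\Gamma)^{-1}z .
\]
Both sides depend only on the projection of $z$ onto the range of $\Gamma$. So we work in $\R^d$ with $\Gamma\succ0$, and scale $z$ so that the right side equals one.

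We first bound the probability that one column succeeds. Write it as $b=\Gamma^{1/2}g$ with $g\sim\calN(0,I)$, and put $y=\Gamma^{1/2}z$. Success means $g^\T(yy^\T-\Gamma)g\ge0$. The vector $f=(I+\Gamma)^{-1}y$ satisfies $y^\T f=1$, and therefore
\[
(yy^\T-\Gamma)f=y-\Gamma f=f .
\]
Let $g_0=g^\T f/\|f\|$, and let $\Pi$ project onto $f^\perp$. Since $f$ is an eigenvector with eigenvalue one,
\[
g^\T(yy^\T-\Gamma)g\ge g_0^2-g^\T\Pi\Gamma\Pi g .
\]
The two terms on the right are independent. The eigenvalues of $\Pi\Gamma\Pi$ are those of $\Gamma^{1/2}\Pi\Gamma^{1/2}\preceq\Gamma$. So the success probability is at least $\Pr\{g_0^2\ge V\}$, where $V=\sum_{i=1}^d\gamma_ig_i^2$, the $\gamma_i$ are the eigenvalues of $\Gamma$, and $g_0,\ldots,g_d$ are independent standard normals.

Birnbaum's lower bound $2/(a+\sqrt{a^2+4})$ on the Mills ratio at $a\geq 0$~\cite{birnbaum} implies
\[
\Pr\{g_0^2\ge v\}\ge\sqrt{2/\pi}\,e^{-v/2}(2+v)^{-1/2}.
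\]
Now $\E e^{-V/2}=e^{-r}$. After reweighting by $e^{r-V/2}$, the variable $g_i$ has variance $1/(1+\gamma_i)$, so $V$ has mean $\sum_i\gamma_i/(1+\gamma_i)\le2r$. Jensen's inequality gives
\[
\Pr\{g_0^2\ge V\}\ge\frac{e^{-r}}{\sqrt{\pi(1+r)}}=:p .
\]
By symmetry, $b/\|b\|$ lies in the half-space $\{w:w^\T z\ge1\}$ with probability at least $p/2$.

To treat all $z$ at once, we use the $\eps$-net theorem~\cite{blumer} for half-spaces of $\R^d$, which have VC dimension $d+1$. It states that, with probability at least $1-\delta$, an i.i.d.\ sample of size at least
\[
\max\Big\{\frac4\eps\log_2\frac2\delta,\ \frac{8(d+1)}\eps\log_2\frac{13}\eps\Big\}
\]
meets every half-space of probability greater than $\eps$. Taking $\eps=p/4$ and using $\log(52/p)=O(1+r)$ proves the lemma. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:dual}}\label{app:dual}
With $X=AYA^\T+\Sigma$, consider the convex program
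\[
\min_Y\ \Tr X\quad\text{s.t.}\quad0\prec Y\preceq X,\ \ \varphi(Y)\le\bar R .
\]
Since $\bar R>R(J)$, it has a feasible point with $\Tr X\le J$ and $\varphi(Y)<\bar R$. Scaling this point by a factor slightly below one makes it strictly feasible. The feasible points with $\Tr X\le J$ form a compact set, because $Y\preceq JI$ and $\det Y\ge e^{-2\bar R}\det\Sigma$. So a minimizer $Y$ exists, and there are multipliers $\theta\ge0$ and $Z\succeq0$ with
\begin{equation}\label{eq:kkt}
A^\T(I+\theta X^{-1}-Z)A=\theta Y^{-1}-Z,\quad Z(X-Y)=0 .
\end{equation}
If $\theta=0$, then $Y$ minimizes $\Tr X$ subject only to $0\prec Y\preceq X$. This is impossible, since $Y/2$ does better when $A\ne0$. Thus $\theta>0$, and $\varphi(Y)=\bar R$ by complementary slackness. Define
\begin{gather*}
P=I+\theta X^{-1}-Z,\qquad M=A^\T PA=\theta Y^{-1}-Z,\\
D=YX^{-1},\qquad\Delta=(X-Y)/\theta,\qquad\Gamma=A\Delta A^\T .
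\end{gather*}
The second equation in~\eqref{eq:kkt} gives
\begin{equation}\label{eq:MD}
MD=P-I,\qquad I+\Delta M=D^{-1}.
\end{equation}

We next show that $P\succ0$ and compute the cost. The matrix
\[
S=X^{1/2}(X^{-1/2}YX^{-1/2})^{1/2}X^{-1/2}
\]
is a real polynomial in $D$, with $S^2=D$ and $SXS^\T=Y$. Since $M$ and $MD$ are symmetric, $D^\T M=MD$. Hence $S^\T M=MS$ and $S^\T MS=P-I$. With $\hat A=AS$, we obtain
\[
X=\hat AX\hat A^\T+\Sigma,\qquad P=I+\hat A^\T P\hat A .
\]
The first equation shows that $\hat A$ is Schur stable. The second then gives $P=\sum_{k\ge0}(\hat A^\T)^k\hat A^k\succeq I$, and so $\Tr(P\Sigma)=\Tr X\le J$.

Finally, $(I+\Gamma P)A=A(I+\Delta M)$. Together with~\eqref{eq:MD}, this yields
\[
A^\T(P^{-1}+\Gamma)^{-1}A=M(I+\Delta M)^{-1}=P-I .
\]
Also, $\det(I+\Gamma P)=\det(I+\Delta M)=\det X/\det Y=e^{2\bar R}$. As $\bar R>0$, we have $\Gamma\neq0$. \hfill$\blacksquare$

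\section{Proof of Lemma~\ref{lem:info}}\label{app:info}
Let $\tilde w$ be an i.i.d.\ $\calN(0,W)$ sequence independent of everything else. Put $w''=\eps w+\sqrt{\eps(1-\eps)}\,\tilde w$ and $w'=w-w''$. These are independent, with covariances $\eps W$ and $W'=(1-\eps)W$. With $a(j)=c(j)+w''(j)$,
\[
y(j+1)=Fy(j)+a(j)+w'(j).
\]
Write $a^j=(a(0),\ldots,a(j))$ and $\iota_j=\mathsf I(y(j);a(j)\mid a^{j-1})$. We bound the average of $\iota_j$ from both sides.

\emph{Upper bound.} The noise $w''(j)$ is independent of $(y(j),a^{j-1},c(j),\calU(j))$. Therefore,
\[
\iota_j\le\mathsf I(c(j),\calU(j);a(j))\le\log N+\mathsf I(c(j);a(j)\mid\calU(j)).
\]
Let $\bar c=W^{-1/2}c(j)$, let $\Pi$ project onto $W^{-1/2}\calU(j)$, and put $\nu=\alpha/q$. The last mutual information is at most the expected relative entropy of $\calN(\bar c,\eps I)$ with respect to $\calN(0,\eps I+\nu\Pi)$. This relative entropy is
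\[
\frac{\Tr\Pi}2\Big[\log\Big(1+\frac\nu\eps\Big)-\frac\nu{\eps+\nu}\Big]+\frac{\|\Pi\bar c\|^2}{2(\eps+\nu)}+\frac{\|\bar c-\Pi\bar c\|^2}{2\eps}.
\]
The bracket is nonnegative and $\Tr\Pi\le q$. The two squared norms have long-run means at most $\alpha=q\nu$ and $\beta$, respectively. So the upper limit along $\calK$ of the average of $\iota_j$ is at most the right side of~\eqref{eq:info}, which we call $\bar R$.

\emph{Lower bound.} This part is the usual sequential rate--distortion argument~\cite{tatikonda,tanaka}. For $j\ge1$,
\[
\iota_j=h(y(j)\mid a^{j-1})-h(y(j)\mid a^j).
\]
The first entropy is finite, since $y(j)$ has finite variance and contains the independent Gaussian term $w'(j-1)$. The second is finite because $\iota_j$ is. Hence $Y_j=\E\operatorname{Cov}(y(j)\mid a^j)\succ0$. The chain rule gives
\begin{multline*}
h(y(j+1)\mid a^j)-h(y(j)\mid a^j)\\
=h(w'(j))-h(y(j)\mid y(j+1),a^j)\ge\tilde\varphi(Y_j),
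\end{multline*}
where $\tilde\varphi$ is~\eqref{eq:phi} for the system $(F,W')$. To see the inequality, estimate $z=y(j)-\E[y(j)\mid a^j]$ linearly from $Fz+w'(j)$. The error covariance is $(Y_j^{-1}+F^\T W'^{-1}F)^{-1}$, and the Gaussian law maximizes entropy for a given covariance.

For $K\in\calK$, we have $\E\|y(K-1)\|^2=O(K)$. Telescoping therefore gives
\[
\sum_{j=1}^{K-2}\iota_j\ge\sum_{j=1}^{K-2}\tilde\varphi(Y_j)-O(\log K).
\]
Moreover, $FY_jF^\T+W'=\E\operatorname{Cov}(y(j+1)\mid a^j)$. This matrix dominates $Y_{j+1}$, and its trace is at most $\E\|y(j+1)\|^2$. By convexity, the mean $\bar Y$ of $Y_1,\ldots,Y_{K-2}$ satisfies
\begin{gather*}
\tilde\varphi(\bar Y)\le\bar R+o(1),\qquad\Tr(F\bar YF^\T+W')\le J+o(1),\\
\bar Y\preceq F\bar YF^\T+W'+Y_1/(K-2).
\end{gather*}
These means are bounded, and their determinants stay away from zero. So they have a limit point $Y\succ0$. The matrix $Y/(1-\eps)$ is feasible in~\eqref{eq:R} for the system $(F,W)$ and the cost $J/(1-\eps)$. Its objective value is $\tilde\varphi(Y)\le\bar R$. \hfill$\blacksquare$

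\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
If $A=0$, then $m^*=s$ and the upper bound is clear. Otherwise, we apply Proposition~\ref{prop:dual} with $\bar R=R(J)+s$, followed by Theorem~\ref{thm:lqr} with rate $r+1$ and $d+s\le2n$.

For the lower bound, take any $B$ with $m\ge s$ columns and any controller with MSE at most $J$. Since $\E\|Ax(k)+Bu(k)\|^2\le\E\|x(k+1)\|^2$, we have $\rms{Bu}\le(1+\|A\|)\sqrt J$. So Lemma~\ref{lem:info} applies with $c=c'=Bu$, $q=s$, $N=\binom ms\le(em/s)^s$, $\alpha=\kappa\eta n$, and $\beta=0$. Choose $\eps$ such that $1/(1-\eps)=1+\eta s/n$. Then $\eps\ge\eta s/(2n)$, and $J'=J/(1-\eps)$ satisfies
\[
R(J')\le s\log\frac{em}s+\frac s2\log\frac{3\kappa n^2}{s^2}.
\]
Now $J'-\Tr\Sigma=(1+s/n)(J-\Tr\Sigma)$. Dividing a matrix $Y$ that is feasible for $J'$ by $1+s/n$ makes it feasible for $J$, and increases $\varphi$ by at most $\frac n2\log(1+s/n)\le s/2$. Thus $R(J)\le R(J')+s/2$, which gives
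\[
e^r\le e^{3/2}\sqrt{3\kappa}\;mn/s^2 .
\]
Since $e^{3/2}\sqrt3<8$, we obtain~\eqref{eq:general}.

Finally, take $Y=yI$ with $y=\eta\lambda_{\min}(\Sigma)/(1+\|A\|)^2$. It satisfies $Y\preceq\Sigma\preceq X$ and $\Tr X\le\Tr\Sigma+\eta J=J$. As $\det X\le(J/n)^n$, we get $R(J)\le\frac n2\log\kappa$. Substituting this in the factor $(1+r)^{3/2}$ of~\eqref{eq:general} proves~\eqref{eq:loggeneral}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:sym}}\label{app:sym}
After a rotation, $A$ is diagonal. For $\tau>1$, put $\theta=2\tau(\tau-1)$. Each mode with $\rho_i(\tau)>0$ has $\theta\rho_i(\tau)\le\tau$. Hence
\begin{equation}\label{eq:thetaR}
\theta R_\tau\le J_\tau .
\end{equation}
We also have
\begin{equation}\label{eq:scalar}
\chi+\theta\rho_i(\chi)\ge\min\{\tau,\omega_i\}+\theta\rho_i(\tau)\quad\text{for }\chi>1.
\end{equation}
Indeed, the left side has derivative $1-\tau(\tau-1)/(\chi(\chi-1))$ for $\chi<\omega_i$, and derivative one for $\chi>\omega_i$. If $\lambda_i=0$, then~\eqref{eq:scalar} also holds at $\chi=1$.

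\subsection{A Converse for Slow Modes}
The next lemma holds for any level $\tau>1$ and any $s\geq1$, including $s>n$.

\begin{lemma}\label{lem:window}
Let $0<\eps\le1/2$ and $m\ge s\tau$, and suppose $\omega_i\ge\eps\tau$ for all $i$. For every $B$ and every $s$-sparse controller, $J_-=\liminf_K\frac1K\sum_{k<K}\E\|x(k)\|^2$ satisfies
\[
J_-\ge(1-99\eps)J_\tau-\theta\Big[s\log\frac m{s\tau}+14s\log\frac1\eps-R_\tau\Big]_+ .
\]
\end{lemma}
\begin{proof}
We may assume $J_-\le J_\tau$. We sample the system in windows of length $L=\max\{1,\lfloor\eps^3\tau\rfloor\}$. Note that $\eps^3\tau/2\le L\le\tau$. Put $F=A^L$ and $W=\sum_{t<L}A^{2t}$. Choose horizons $K$ along which $J_-$ is attained, and let $\calK$ consist of the numbers $\lfloor K/L\rfloor-1$.

\emph{Step 1.} We claim that $W\succeq(1-\eps^2)LI$, and that Lemma~\ref{lem:info} applies with
\begin{equation}\label{eq:params}
\begin{gathered}
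J=J_-+\eps^2J_\tau,\qquad N=\tbinom m{sL},\qquad q=2sL,\\
\alpha=12J_\tau/L,\qquad\beta=12\eps^8J_\tau/L .
\end{gathered}
\end{equation}
If $L=1$, take $y=x$ and $c=c'=Bu$, for which $\rms{c}\le2\sqrt{J_-}$.

Now let $L\ge2$, so that $L\le\eps^3\tau$. Since $1-\lambda_i\le1-\lambda_i^2\le1/(\eps\tau)$ and $J_\tau\ge n\eps\tau$, we have
\[
L\|I-A\|\le\eps^2,\quad\lambda_i^{2L}\ge1-\eps^2,\quad\Tr W\le nL\le\eps^2J_\tau .
\]
The second inequality gives the bound on $W$.

Start window $j$ at time $k_0+jL$, where $k_0$ is uniform on $\{0,\ldots,L-1\}$ and independent of the system. Write $x_t=x(k_0+jL+t)$, and similarly $u_t$ and $v_t$. We view these as sequences in $j$. Because of the random offset, $\rms{x_t}^2\le J_-$ for $0\le t\le L$. Split $x_L=y(j)+g(j)$, where
\[
y(j)=Fx_0+\sum_{t<L}A^{L-1-t}v_t,\quad g(j)=\sum_{t<L}A^{L-1-t}Bu_t .
\]
Then $y(j+1)=Fy(j)+c(j)+w(j)$ with $c=Fg$. Here $w(j)\sim\calN(0,W)$ is the noise accumulated in window $j+1$, which is independent of $k_0$ and of the history up to the start of that window. Also, $\rms{y}^2\le J_-+\Tr W\le J$, and so $\rms{g}\le3\sqrt{J_\tau}$.

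The partial sums of the inputs satisfy
\[
p_t:=\sum_{i<t}Bu_i=x_t-x_0-\sum_{i<t}(A-I)x_i-\sum_{i<t}v_i .
\]
Hence $\rms{p_t}\le(2+\eps^2+\eps)\sqrt{J_\tau}\le3\sqrt{J_\tau}$. Summation by parts gives $g=p_L+(A-I)\sum_{t=1}^{L-1}A^{L-1-t}p_t$. We approximate this by
\[
g'=p_L+(A-I)\sum_{t=1}^{L-1}p_t .
\]
Since $\|A^t-I\|\le\eps^2$ for $t\le L$, we get $\rms{g-g'}\le3\eps^4\sqrt{J_\tau}$.

At most $sL\le m$ actuators are used in a window. Extend them to a set of exactly $sL$ indices. Then $c'=Fg'$ lies in the span of the vectors $FB_i$ and $F(A-I)B_i$ over this set. As $\|F\|\le1$ and $W\succeq\frac34LI$, the claim follows.

\emph{Step 2.} Put $J'=J/(1-\eps)$. We substitute~\eqref{eq:params} in~\eqref{eq:info} and use $L^{-2}\le8/(\eps^6\theta)$ to obtain
\[
\frac{R_{F,W}(J')}L\le s\log\frac{2em}{\eps^3s\tau}+s\log\Big(1+\frac{48J_\tau}{\eps^7s\theta}\Big)+\frac{48\eps J_\tau}\theta .
\]
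Since $2e\le\eps^{-3}$ and $\log(1+z)\le8\log(1/\eps)+\eps^8z$,
\begin{equation}\label{eq:up}
\frac\theta LR_{F,W}(J')\le\theta s\Big(\log\frac m{s\tau}+14\log\frac1\eps\Big)+96\eps J_\tau .
\end{equation}

\emph{Step 3.} Let $Y$ be feasible in the program for $R_{F,W}(J')$. By convexity and invariance under sign changes of the coordinates, we may take $Y$ diagonal. Put $X=FYF+W$ and $\chi_i=LX_{ii}/W_{ii}$, so that $L\le\chi_i\le X_{ii}/(1-\eps)$. If $\lambda_i>0$, then $\chi_i>L$, and Bernoulli's inequality gives
\[
\frac{X_{ii}}{Y_{ii}}=\frac{\lambda_i^{2L}}{1-L/\chi_i}\ge\Big(\frac{\lambda_i^2}{1-1/\chi_i}\Big)^L .
\]
Since also $X_{ii}\ge Y_{ii}$, we have $\frac12\log(X_{ii}/Y_{ii})\ge L\rho_i(\chi_i)$ for every $i$. Summing~\eqref{eq:scalar} at the points $\chi_i$ yields
\begin{equation}\label{eq:down}
\frac{J_-+\eps^2J_\tau}{(1-\eps)^2}+\frac\theta LR_{F,W}(J')\ge J_\tau+\theta R_\tau .
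\end{equation}
Combining~\eqref{eq:up} and~\eqref{eq:down} proves the lemma.
\end{proof}

\subsection{The Lower Bound}
From now on, $\tau$ solves~\eqref{eq:level} and $r=R_\tau/s=\log(m/(s\tau))$. Since $s\tau\le2n$, we have $r\ge\mu-\log2$. So $r$ is large if $C_3$ is large, and it suffices to prove a relative error of $O(\log r/r)$.

Put $\eps=1/r$ and $\tau_\ell=\eps^\ell\tau$. Partition the modes into the classes
\[
\calI_0=\{i:\omega_i>\tau_1\},\quad\calI_\ell=\{i:\tau_{\ell+1}<\omega_i\le\tau_\ell\},\ \ell\ge1 .
\]
Let $J^{(\ell)}=\sum_{i\in\calI_\ell}\min\{\tau_\ell,\omega_i\}$, so that $\sum_\ell J^{(\ell)}=J_\tau$. The coordinates in a nonempty class form a system of the form~\eqref{eq:lds}, with the same inputs and filtration. Let $J_-^{(\ell)}$ be the quantity $J_-$ for this system. The MSE is at least $\sum_\ell J_-^{(\ell)}$.

All modes that contribute to $R_\tau$ lie in $\calI_0$. Lemma~\ref{lem:window} at level $\tau$, together with~\eqref{eq:level} and~\eqref{eq:thetaR}, gives
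\[
J_-^{(0)}\ge(1-99\eps)J^{(0)}-14\,\frac{\log r}r\,J_\tau .
\]
For $\ell\ge1$ with $\tau_\ell>1$, we apply the lemma at level $\tau_\ell$. Since $2\tau_\ell(\tau_\ell-1)\le r^{-2\ell}\theta$,
\begin{align*}
J_-^{(\ell)}&\ge(1-99\eps)J^{(\ell)}-r^{-2\ell}\theta s\big(r+(\ell+14)\log r\big)\\
&\ge(1-99\eps)J^{(\ell)}-(\ell+15)r^{-2\ell}J_\tau .
\end{align*}
If $\tau_\ell\le1$, every mode in $\calI_\ell$ has $\omega_i=1$, and the most recent noise term alone gives $J_-^{(\ell)}\ge J^{(\ell)}$. Summing over $\ell$, the MSE is at least $(1-O(\log r/r))J_\tau$.

\subsection{The Upper Bound}
Put $\zeta=4\log r/r$, which is at most $1/2$ for large $r$. We lower the rates slightly and discard the smallest ones, by setting
\[
\rho_i'=\begin{cases}(1-\zeta)\rho_i(\tau),&\rho_i(\tau)>\zeta/(2\tau),\\0,&\text{otherwise.}\end{cases}
\]
The function $f_i(\rho)=1-\lambda_i^2e^{-2\rho}$ is concave, nonnegative, and $2$-Lipschitz on $[0,\infty)$. It satisfies $f_i(\rho_i(\tau))=1/\min\{\tau,\omega_i\}\ge1/\tau$. Concavity in the first case and the Lipschitz bound in the second give
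\[
f_i(\rho_i')\ge(1-\zeta)/\min\{\tau,\omega_i\}.
\]
Take diagonal $P$ and $\Gamma$ with $P_{ii}=1/f_i(\rho_i')$ and $\Gamma_{ii}=(e^{2\rho_i'}-1)/P_{ii}$. They satisfy~\eqref{eq:ric} with equality, and $\Tr P\le J_\tau/(1-\zeta)$.

If $\Gamma=0$, the zero input has MSE $\Tr P$. Otherwise, the rate~\eqref{eq:r} of this pair is at most $(1-\zeta)r$. The rank of $\Gamma$ satisfies $d\le2\tau R_\tau/\zeta$, and so $d+s\le3s\tau r/\zeta$. Since $m=s\tau e^r$ and $e^{-\zeta r}=r^{-4}$, the right side of~\eqref{eq:m} is at most
\[
\frac{3C_0(1+r)^{3/2}}{2r^2\log r}\,m\le m
\]
for large $r$. Theorem~\ref{thm:lqr} now gives $J^*(m,s)\le J_\tau/(1-\zeta)$. \hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:omp}}\label{app:omp}
Write $\gamma=1-e^{-2s\mu/n}$, which is of order $\min\{1,s\mu/n\}$. For the upper bound, put $r'=\mu-2\log\mu$. For large $\mu$, Lemma~\ref{lem:step} applies with $H=\Gamma=I$, $1+t=e^{2r'/n}$, and $\delta=e^{-n}$. It gives $\xi(B)\le e^{-2r'/n}$.

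Each OMP iteration multiplies the squared residual by at most $\xi(B)$. As $\|A\|\le1$, we get $\E\|x(k+1)\|^2\le\xi(B)^s\E\|x(k)\|^2+n$. Hence, by concavity of $1-e^{-z}$,
\[
\limsup_k\E\|x(k)\|^2\le\frac n{1-e^{-2sr'/n}}\le\frac\mu{r'}\cdot\frac n\gamma .
\]

For the lower bound, let $\tau$ solve~\eqref{eq:level}, and put $r=R_\tau/s$. Define $a=\frac12\log\frac\tau{\tau-1}$ and $b=\max_i\log(1/\lambda_i)$. By assumption, $b=o(s\mu/n)$. Since $R_\tau\ge n(a-b)$, we have $a\le sr/n+b$. Also, $1/\tau=1-e^{-2a}\le2a$. So, eventually,
\[
r=\mu+\log\frac n{s\tau}\le\mu+\log(2r+2\mu).
\]
Thus $r\le(1+o(1))\mu$, and then $a\le(1+o(1))s\mu/n$. By concavity, $1/\tau\le(1+o(1))\gamma$. Further, $1/\omega_i\le2\|I-A\|=o(\gamma)$ for all $i$. Therefore $J_\tau\ge(1-o(1))n/\gamma$, and Theorem~\ref{thm:sym} completes the proof. \hfill$\blacksquare$

\end{document}
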